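# A GROUP INVARIANCE THEOREM FOR MULTI-LAYER NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perceptron whose output is invariant under a group can always be given invariant weights. We determine when the same holds for multi-layer threshold networks on binary inputs, allowing a polynomial increase in size and any increase in depth. For a class of finite groups closed under subgroups, it holds for all actions of the groups in the class if and only if their sectional rank is bounded. The same condition characterises the existence of polynomial size Symmetry Networks with perfect discriminability. For rank $r$ and $n$ input lines the cost is $n^{O(r)}$ extra nodes, and in the worst case the exponent is optimal up to a constant factor. For individual groups we give an upper bound in terms of solvable and Sylow subgroups, and a converse which locates the limit of polynomial cost, over all faithful actions, to within a factor $O((\log\log n)^3)$ in the exponent.

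**Key words.** Symmetry Network, weight sharing, symmetric circuit, canonical form, discriminability, sectional rank.

**AMS subject classifications.** 20B05, 20D10, 68Q06, 68Q17, 68T07.

**Abbreviated title.** Group Invariance.

## 1 Introduction

The Group Invariance Theorem of Minsky and Papert [16] has two halves. Invariant weights give a perceptron an invariant output, and a perceptron with an invariant output may be given invariant weights. Shawe-Taylor [22] carried the first half over to multi-layer networks, calling the resulting architectures Symmetry Networks. He also asked how the size of a Symmetry Network that distinguishes all inequivalent inputs is related to the size of its group. The second half of the theorem is the one which guarantees that nothing is lost by sharing weights. Its obvious multi-layer version makes one copy of the network for each group element, and the general constructions of discriminating and universal networks [22, 19] pay the same price. This price can be superpolynomial even for a group generated by a single permutation.

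Most earlier work concerns symmetric and alternating groups. Anderson and Dawar [1], together with Cai, Fürer and Immerman [6], show that some polynomial time graph properties have no polynomial size symmetric threshold circuits. Dawar and Wilsenach [7, 8] obtain exponential bounds, also for products of alternating groups, and ask how far the symmetry can be relaxed while lower bounds remain provable. Rossman [20] and He and Rossman [10] treat direct powers of other groups, for formulas. In the positive direction, Bhattacharyya [5] symmetrises networks on sets at small additive cost by first computing a canonical copy of the input, and leaves other groups open.

We show that for subgroup closed classes of finite groups, the second half of the theorem and Shawe-Taylor's question have the same answer. Polynomial size suffices for all actions exactly when the class has bounded rank (Theorem 6.1). The result rests on two theorems which apply to every permutation group. The first (Theorem 3.1) constructs a Symmetry Network with $\iota(n\sigma)^{O(1)}$ nodes that computes a canonical form of an $n$-bit input. Here $\sigma$ is the largest order of a Sylow subgroup and $\iota$ is the least index of a solvable subgroup. The second (Theorem 5.2) gives one polynomial time property of ternary relations whose Symmetry Networks need $\sigma^{\Omega(1/(1+\log\log\sigma)^2)}$ nodes, whatever the group, the depth and the activation functions. Theorem 6.2 gives a converse which also accounts for $\iota$.

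The construction follows the recursion of Luks [14] and Babai and Luks [3]. Their algorithms store coset representatives, which involves choices that a Symmetry Network cannot make. We replace representatives by a consistency calculation that looks at two primes at a time. The lower bound uses Tseitin's equations on expanders, as in [24, 6], and an intermediate weight argument in the manner of Ben-Sasson and Wigderson [4]. Unlike [1, 7, 8], it does not look for a large orbit of nodes. It counts the characters which occur anywhere in the network.

## 2 Notation and Definitions

Groups are finite and logarithms are to base 2. The letter $c$ denotes positive absolute constants, and implied constants are absolute unless we say otherwise.

Let $\Gamma$ act on a set $X$ of at least two input lines. An *input* is a vector $x\in\{0,1\}^X$, and $(\gamma x)(u)=x(\gamma^{-1}u)$. A *network* is a directed acyclic graph with input nodes $X$. Every other node forms its *net input*, a weighted sum of the activations of its predecessors plus a constant, and applies an activation function to it. In a *threshold network* all activation functions are the step function. The *size* is the number of nodes, inputs included.

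In a *Symmetry Network* the action of $\Gamma$ extends to all nodes, preserves connections and activation functions, and fixes the output nodes. Weights, including the constants, are *allowable* if $\Gamma$ preserves them. For such weights, node $\gamma v$ has the same net input and activation on $\gamma x$ as node $v$ has on $x$ [22, proof of Theorem 3.1]. The network *distinguishes* two inputs if some allowable weights give them different outputs. It is *complete*, or has perfect discriminability, if it distinguishes any two inputs in different orbits.

A *canonical form* is a map $\kappa$ on inputs with $\kappa(\gamma x)=\kappa(x)\in\Gamma x$. A Symmetry Network whose outputs are the bits of a canonical form is complete.

A *section* of $\Gamma$ is a quotient of a subgroup. We use three parameters:

- the (sectional) *rank* $r$, the largest $m$ such that $\mathbb Z_p^m$ is a section for some prime $p$;
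- the largest order $\sigma$ of a Sylow subgroup;
- the least index $\iota$ of a solvable subgroup.

A *coset* is a coset of any subgroup. The largest normal subgroup of $G$ of order prime to $p$ is written $O_{p'}(G)$.

We need two consequences of the theorems of Pálfy [18] and Wolf [25] (see also [15, Section 3]).

**(P1)** A primitive solvable group of degree $k$ has order at most $k^4$.

**(P2)** A solvable group with Fitting subgroup $F$ has order at most $|F|^4$.

For non-solvable groups, Proposition 4.1 and Theorem 6.2 use the classification of finite simple groups, the order formulae [12] and the following facts.

**(S1)** A non-abelian simple group $T$ has two generators [2], so $|\mathrm{Aut}\,T|\le|T|^2$.

**(S2)** If $T$ has Lie type and untwisted Lie rank $l$ over $\mathbb F_q$, then $|T|\le q^{O(l^2)}$, and its non-trivial complex representations have dimension $q^{\Omega(l)}$ [13].

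## 3 Canonical Forms

We first remove the need to arrange connections symmetrically. A *translate* of a Boolean function $g$ on inputs is a function $x\mapsto g(\gamma x)$. A *program* is a sequence of Boolean functions, called terms. Each term is an input coordinate, or is the negation, conjunction or disjunction of translates of earlier terms. Conjunctions and disjunctions may have any number of arguments, including none. The *cost* of a program is the total number of distinct translates of its terms.

**Lemma 3.1** *For a program of cost $s$ there is a threshold Symmetry Network with at most $|X|+s$ nodes which computes every term at some node. Invariant terms are computed at fixed nodes.*

**Proof:** Take as nodes the input coordinates and the distinct translates, with the natural action of $\Gamma$. Give the coordinates level 0. Give any other node $g$ the least level $i$ such that $g$ is a translate of the $i$-th term.

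If that term was formed as a disjunction, connect to $g$ all nodes $g'$ of lower level with $g'\le g$. Their disjunction is $g$. Treat conjunctions dually, and for a negation connect $\neg g$ to $g$. These rules commute with $\Gamma$. Each node can then be realised with weights that depend only on its type and its number of predecessors. ∎

The next lemma says that cosets in a solvable group can be intersected by propagating constraints between pairs of primes. The procedure is the familiar one of arc consistency, and the point is that here it is exact.

**Lemma 3.2** *Let $G$ be solvable, and let $\Pi$ be a non-empty finite set of primes containing those which divide $|G|$. For $p\in\Pi$ let $N_p$ be a normal subgroup of order prime to $p$.*

*(i) Every coset $C$ satisfies $C=\bigcap_p CN_p$.*

*(ii) For each $p$ let $Z_p=Z_pN_p$ be a coset or empty, and put $Z=\bigcap_pZ_p$. After $\lceil|\Pi|(1+\log|G|)\rceil$ rounds of the simultaneous replacements*

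$$Z_p\ \leftarrow\ \bigcap_{q\in\Pi}Z_qN_p, \tag{1}$$

*we have $Z_p=ZN_p$ for every $p$.*

**Proof:** (i) We may assume that $C$ is a subgroup. Its index in $\bigcap_pCN_p$ divides $|CN_p:C|$, which is prime to $p$. This holds for every $p$, so the index is 1.

(ii) A round preserves the hypotheses and the intersection $Z$. Any set which changes loses at least half of its elements. After the stated number of rounds nothing changes, so

$$Z_p\subseteq Z_qN_p\quad\text{for all }p,q. \tag{2}$$

Clearly $ZN_p\subseteq Z_p$. Conversely let $a\in Z_p$. By (2), $aN_p$ meets every $Z_q$. We descend from $N_p$ to 1 along a chief series of $G$. At each term $M$ we find a coset $gM\subseteq aN_p$ that meets every $Z_q$. At $M=1$ this gives $g\in Z\cap aN_p$, as required.

Suppose that $gM$ has been found and that $M'$ is the next term. The factor $M/M'$ is an $s$-group for some prime $s$. Choose the representative $g$ in $Z_s$. For any $q$, the coset $g^{-1}Z_q$ contains some $y\in M$, and by (2) it contains some $z\in N_s$. It therefore contains $y(y^{-1}z)^k$ for every integer $k$.

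Now $[y,z]\in M\cap N_s$, and this subgroup lies in $M'$ because its order is prime to $s$. Hence

$$y(y^{-1}z)^k\equiv y^{1-k}z^k \pmod{M'}.$$

Choose $k\equiv1$ modulo $|M/M'|$ and $k\equiv0$ modulo $|N_s|$. The element then lies in $M'$, so $gM'$ meets $Z_q$. ∎

**Theorem 3.1** *Every permutation group $\Gamma$ on $n$ input lines has a canonical form computed by a threshold Symmetry Network with at most $\iota(n\sigma)^{O(1)}$ nodes.*

**Proof:** Let $R$ be a solvable subgroup of index $\iota$. Let $\Pi$ be the set of primes up to $n$, and put $N_p=O_{p'}(R)$. The Fitting subgroup of $R/N_p$ is a $p$-group, so (P2) gives

$$|R:N_p|\le W:=\sigma^4 .$$

Consider a subgroup $H\le R$ stabilising a set $\Delta\subseteq X$, and write $M_p=H\cap N_p$. We say that a program *solves* $(H,\Delta)$ if it contains the following terms.

- The bits of a canonical form $\kappa(x)$ of $x|_\Delta$ under $H$.
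- For each $p$ and each coset $hM_p$ in $H$, the test $[h\in C(x)M_p]$, where
$$C(x)=\{h\in H:(hx)|_\Delta=\kappa(x)\}.$$

The set $C(x)$ is a coset, and $C(hx)=C(x)h^{-1}$ for $h\in H$. So the tests belonging to $p$ are invariant under $M_p$. If $|\Delta|=1$ we take $\kappa(x)=x|_\Delta$ and $C(x)=H$. Larger problems are solved by two operations.

*Enlarging the group.* Suppose that $H_0\le H$ and that $(H_0,\Delta)$ is solved by $\kappa_0$ and $C_0$. Let $\kappa(x)$ be the lexicographically least of the strings $\kappa_0(hx)$, $h\in H$. Let $a_j(x)$ say that $\kappa_0(x)$ and $\kappa(x)$ agree in their first $j$ places. Then $a_0=1$ and

$$\kappa(x)_j=\bigwedge_{h\in H}\bigl(\neg a_{j-1}(hx)\vee\kappa_0(hx)_j\bigr),\qquad a_j(x)=a_{j-1}(x)\wedge[\kappa_0(x)_j=\kappa(x)_j].$$

Since translates may be used freely, this takes $O(n)$ terms, all invariant under $H_0$.

Put $a=a_{|\Delta|}$. We claim that

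$$C(x)=\bigcup_{h\in H:\ a(hx)=1}C_0(hx)\,h .$$

The right side is contained in the left by definition. If $h\in C(x)$, then $(hx)|_\Delta$ is a value of $\kappa_0$ and so is its own canonical form under $H_0$. Thus $a(hx)=1$ and $1\in C_0(hx)$, which proves the claim.

It follows that $[g\in C(x)M_p]$ is the disjunction of

$$a(hx)\wedge[h_0\in C_0(hx)(H_0\cap N_p)]$$

over all $h\in H$ and $h_0\in H_0$ with $h_0h\in gM_p$. For each $p$ this takes $O(W)$ further terms, all invariant under $H_0\cap N_p$.

*Joining two sets.* Suppose that $(H,\Delta_1)$ and $(H,\Delta_2)$ are solved by $\kappa_i$ and $C_i$, where $\Delta_1\cap\Delta_2=\emptyset$. The set $C_2(x)C_1(x)^{-1}$ is unchanged when $x$ is replaced by $hx$. Order the cosets of each $M_p$. Since $\bigcap_pM_p=1$, we may order $H$ lexicographically by the sequences $(hM_p)_{p\in\Pi}$. Let $d=d(x)$ be the least element of $C_2(x)C_1(x)^{-1}$. It is an $H$-invariant function of $x$. Then

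$$\kappa(x)=(\kappa_1(x),\,d^{-1}\kappa_2(x))$$

is a canonical form on $\Delta_1\cup\Delta_2$, with $C(x)=C_1(x)\cap d^{-1}C_2(x)\neq\emptyset$.

To compute it we apply Lemma 3.2 to $H\times H$ and the subgroups $M_p^2=M_p\times M_p$. Suppose that cosets $e_pM_p$ have been prescribed for some of the primes. Put

$$Z_p=C_1(x)M_p\times C_2(x)M_p,$$

and for each prescribed prime intersect $Z_p$ with the coset $\{(h_1,h_2):h_2\in e_ph_1M_p\}$. By Lemma 3.2(i), the intersection $Z$ of these sets consists of the pairs in $C_1(x)\times C_2(x)$ for which $h_2h_1^{-1}$ lies in all the prescribed cosets. By Lemma 3.2(ii), the iteration (1) decides whether there is such a pair.

We can therefore find the cosets $dM_p$ one prime at a time. At each prime we prescribe the cosets already found, try the at most $W$ candidates, and record the first success in terms $[d\in eM_p]$. A last run with every coset $dM_p$ prescribed has $Z=\{(h,dh):h\in C(x)\}$. The first projections of its final sets $ZM_p^2$ are the required sets $C(x)M_p$.

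In the program, each set $Z_p$ or $Z_qM_p^2$ is stored as at most $W^2$ membership tests, one for each coset of $M_p^2$. A test for $Z_qM_p^2$ is a disjunction of tests for $Z_q$, and intersections are conjunctions. The prescribed cosets are either constant or $H$-invariant functions of $x$. Hence replacing $x$ by $hx$ multiplies every stored set on the right by $(h,h)^{-1}$. The tests belonging to $p$ are therefore invariant under $M_p$, and the outcomes of the emptiness tests are invariant under $H$.

It remains to apply $d^{-1}$ to $\kappa_2$. For $u,v\in\Delta_2$ let $E=\{h\in H:hu=v\}$, which is a coset or empty. By Lemma 3.2(i), $du=v$ if and only if the sets $dM_p\cap EM_p$ have a common element. The iteration (1) in $H$ decides this using only $H$-invariant terms. Then

$$(d^{-1}\kappa_2)(u)=\bigvee_v\,[du=v]\wedge\kappa_2(v).$$

Since $|\Pi|\le n$ and $\log|H|\le n\log n$, a join takes $(nW)^{O(1)}$ terms.

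*The recursion.* We start from $(R,X)$. If $H$ is intransitive on $\Delta$, we solve its orbits separately and join them. If $H$ is transitive and $|\Delta|>1$, we choose a partition of $\Delta$ into $k\ge2$ blocks on which $H$ acts primitively. By (P1) the kernel $H_0$ of this action has index at most $k^4$. We solve each block for $H_0$, join the blocks, and enlarge $H_0$ to $H$.

By induction every call satisfies $|R:H|\le(n/|\Delta|)^4$. The recursion tree has $n$ leaves and branches at each internal vertex, so $O(n)$ operations are performed. Every term is invariant under some $H\cap N_p$ with $|R:H|\le n^4$, and so has at most $\iota n^4W$ translates.

Finally we pass from $R$ to $\Gamma$ by the first part of the enlarging operation, which computes $\kappa$ and makes no use of solvability. This adds $O(n)$ terms with at most $\iota$ translates each. The total cost is $\iota(n\sigma)^{O(1)}$. Apply Lemma 3.1, and copy the bits of $\kappa$ to $n$ output nodes. ∎

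**Corollary 3.1** *If a $\Gamma$-invariant function of $n$ binary inputs is computed by a network with $s$ nodes, then it is computed by a Symmetry Network with $s+\iota(n\sigma)^{O(1)}$ nodes. The added nodes are threshold nodes.*

**Proof:** Feed the canonical form to a copy of the given network, all of whose nodes are fixed by $\Gamma$. ∎

## 4 Groups of Bounded Rank

**Proposition 4.1** *A permutation group of degree $n$ and rank $r\ge1$ has $\sigma\le n^r$ and $\iota\le n^{O(r)}$. Hence the network of Theorem 3.1 has $n^{O(r)}$ nodes.*

**Proof:** Let $P$ be a $p$-subgroup. Since maximal subgroups of $p$-groups have index $p$, there is a chain of $P$-invariant partitions $\mathcal Q_0,\dots,\mathcal Q_h$, with $h\le\log_pn$, which runs from the orbits to the single points and at each step divides every non-singleton cell into $p$ cells. Let $K_j$ be the subgroup stabilising every cell of $\mathcal Q_j$. It permutes the $p$ parts of such a cell through a group of order 1 or $p$. So $K_j/K_{j+1}$ is elementary abelian, and $|P|\le p^{rh}\le n^r$.

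Now let $R$ be the largest solvable normal subgroup of $\Gamma$, and let $T_1\times\dots\times T_k$ be the socle of $\Gamma/R$. The $T_i$ are non-abelian simple groups, and $\Gamma/R$ acts faithfully on their product. By (S1),

$$\iota\le|\Gamma:R|\le k!\prod_i|T_i|^2. \tag{3}$$

Let $\rho_i\ge1$ be the largest rank of an elementary abelian 2-section of $T_i$. Then $k\le\sum_i\rho_i\le r$. Also $2^k$ divides $n!$, so $k\le n$ and $k!\le n^r$. It suffices to show that $|T_i|\le n^{O(\rho_i)}$.

Choose $H\le\Gamma$ minimal among subgroups mapping onto $T_i$. The stabiliser of a point moved by $H$ maps to a proper subgroup of $T_i$, of index at most $n$. If $T_i$ is alternating of degree $m$, then $m\le n$ and $\rho_i\ge2\lfloor m/4\rfloor$, which gives the bound.

If $T_i$ has Lie type, (S2) gives $n\ge q^{\Omega(l)}$ and so $|T_i|\le n^{O(l)}$. For large $l$ its Weyl group has an alternating section of degree $\Omega(l)$, so $\rho_i=\Omega(l)$. The finitely many remaining groups affect only the constant. ∎

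**Example 4.1** *A cyclic permutation group of degree $n$ can have order $\exp(\Omega(\sqrt n))$, as one sees by taking cycles of distinct prime lengths. It has rank 1, so it has a complete Symmetry Network of polynomial size. The same holds for all actions of the finite subgroups of $GL_d(\mathbb C)$ with $d$ fixed, since these have bounded rank by Jordan's theorem.*

**Example 4.2** *Let $k$ be the product of the first $m$ primes. The wreath product $\mathbb Z_k\wr\mathbb Z_m$ is transitive on $n=km$ points, and has order $n^{\Theta(m)}$ and rank at least $m$. Since $\log k=\Theta(m\log m)$, it has $\sigma=n^{O(1)}$, and Theorem 3.1 still gives polynomial size.*

## 5 Limits of Discriminability

Throughout this section depth, weights and activation functions are unrestricted.

Let $q$ be a power of a prime $p$, and let $K\le\Gamma$. A homomorphism $\psi:K\to\mathbb Z_q$ is *visible* in a Symmetry Network if it vanishes on the stabiliser $K_v$ of some node $v$. All nodes in one $K$-orbit make the same homomorphisms visible. These factor through an abelian quotient of $K$ of order at most $|K:K_v|$, so there are no more of them than there are nodes in the orbit. Hence **a network with $N$ nodes has at most $N$ visible homomorphisms.**

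The *weight* of $\beta\in\mathbb Z_q^t$ is the number of its coordinates not divisible by $p$. We call $\beta$ *light* if its weight is at most $t/3$, and *medium* if its weight lies in $(t/3,2t/3]$.

**Lemma 5.1** *Let $t\ge3$ and let $\phi:K\to\mathbb Z_q^t$ be a homomorphism. Let $x_b$, $b\in\mathbb Z_q^t$, be inputs with $\gamma x_b=x_{b+\phi(\gamma)}$ for $\gamma\in K$, such that each input line depends on at most one coordinate of $b$. Suppose that $\beta\cdot\phi$ is not visible for any medium $\beta$. Let $L$ be the set of light $\beta$ with $\beta\cdot\phi=0$. If $\beta\cdot b=0$ for all $\beta\in L$, then the network does not distinguish $x_0$ from $x_b$.*

**Proof:** Let $L_v$ be the set of light $\beta$ for which $\beta\cdot\phi$ vanishes on $K_v$. The sum of two of its members has weight at most $2t/3$ and gives a visible homomorphism. By hypothesis it is light. So $L_v$ is a subgroup.

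Fix allowable weights, and regard activations as functions of $b$. We show by induction that the activation of $v$ lies in the span of the characters

$$b\mapsto\exp(2\pi i\,\beta\cdot b/q),\qquad\beta\in L_v.$$

Let $g$ be the net input of $v$, or its value if $v$ is an input node. Then $g$ is a combination of characters with light $\beta$. For input nodes this holds because $t/3\ge1$, and for other nodes by induction.

The function $g$ is also invariant under translation by $\phi(K_v)$. So only members of $L_v$ occur in its expansion. The span of these characters is the space of all functions constant on the cosets of the annihilator $L_v^\perp$. Applying any activation function to $g$ gives another function in this space.

At an output node $K_v=K$ and $L_v=L$. The output is therefore constant on $L^\perp$. ∎

We now define the hard function. Let $\Gamma$ act on a set $\Omega$, and take $X=\Omega^3$, so that an input is a set of triples. Introduce an unknown $z_u$ for each $u\in\Omega$. A triple $(u,u,v)$ with $u\ne v$ stands for the *successor equation* $z_v=z_u+1$. A triple $(u,v,w)$ of distinct points stands for $z_u+z_v+z_w=0$. Other triples are ignored.

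Put $\mathrm{LIN}(x)=1$ if, for every $k\in\{2,\dots,|\Omega|\}$ such that the successor equations are solvable modulo $k$, the whole system is solvable modulo $k$. Put $\mathrm{LIN}(x)=0$ otherwise. This function is invariant under all permutations of $\Omega$. It is computable in polynomial time by Smith normal form [11], and so has ordinary threshold networks of size $|\Omega|^{O(1)}$.

A Symmetry Network *separates* LIN if it distinguishes every pair of inputs on which LIN differs. Complete networks do so, as do networks that compute LIN.

A *system of $m$ dials of order $q$* consists of a subgroup $K\le\Gamma$, a surjective homomorphism $(\lambda_1,\dots,\lambda_m):K\to\mathbb Z_q^m$, disjoint non-empty $K$-stable sets $D_1,\dots,D_m\subseteq\Omega$, and maps $\pi_i:D_i\to\mathbb Z_q$ with

$$\pi_i(\gamma u)=\pi_i(u)+\lambda_i(\gamma).$$

**Theorem 5.1** *If the action on $\Omega$ has a system of $m$ dials of prime power order $q$, then every Symmetry Network separating LIN has at least $q^{cm}$ nodes.*

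**Proof:** There are at least $q$ input nodes, so we may assume that $m$ exceeds any fixed constant $m_0$. There is then a cubic, bipartite, 3-edge-connected graph on $t$ vertices, with $m/300\le t\le m/3$, in which every set of between $t/3$ and $2t/3$ vertices has at least $t/27$ outgoing edges.

To obtain it, take the bipartite double cover of one of Morgenstern's non-bipartite cubic Ramanujan Cayley graphs [17], which have $2^{3d}-2^d$ vertices for large even $d$. The cover is connected and vertex-transitive, hence 3-edge-connected [9, Lemma 3.3.3]. Its second eigenvalue is at most $2\sqrt2$, so the cuts in question have at least $(3-2\sqrt2)\cdot2t/9>t/27$ edges.

Assign distinct dials to the $3t/2$ edges uniformly at random, and write $D_e,\pi_e,\lambda_e$ for the dial of edge $e$. Choose independent uniform units $c_e\in\mathbb Z_q$. Put $s_v=1$ on one side of the graph and $s_v=-1$ on the other. For $b\in\mathbb Z_q^t$ let $x_b$ consist of the following triples.

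- For each edge $e$, all $(u,u,u')$ with $u,u'\in D_e$ and $c_e\pi_e(u')=c_e\pi_e(u)+1$.
- For each vertex $v$, with its edges in a fixed order $e_1,e_2,e_3$, all $(u_1,u_2,u_3)\in D_{e_1}\times D_{e_2}\times D_{e_3}$ with $\sum_jc_{e_j}\pi_{e_j}(u_j)=s_vb_v$.

The successor equations are solvable modulo $k$ exactly when $k$ divides $q$. Their solutions are $z_u=c_e\pi_e(u)+y_e$ for $u\in D_e$, with arbitrary $y_e$. The other equations then become $\sum_{e\ni v}y_e=-s_vb_v$. In a connected bipartite graph these are solvable exactly when $\sum_vb_v\equiv0$ modulo $k$. Hence

$$\mathrm{LIN}(x_b)=1\iff\sum_vb_v=0\ \text{ in }\mathbb Z_q.$$

The inputs $x_b$ have the form required in Lemma 5.1, with $\phi(\gamma)_v=s_v\sum_{e\ni v}c_e\lambda_e(\gamma)$. Writing each edge as $e=vw$ with $s_v=1$, we have

$$\beta\cdot\phi=\sum_{e=vw}c_e(\beta_v-\beta_w)\lambda_e. \tag{4}$$

This vanishes only for constant $\beta$, so $L$ consists of the constant vectors divisible by $p$. These annihilate $b^*=(q/p,0,\dots,0)$, while LIN differs on $x_0$ and $x_{b^*}$. A network which distinguishes this pair must therefore make $\beta\cdot\phi$ visible for some medium $\beta$.

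Fix a homomorphism $\psi=\sum_i\psi_i\lambda_i$, and let $I$ be the set of $i$ for which $\psi_i$ is a unit. We bound the probability that $\psi=\beta\cdot\phi$ for some medium $\beta$. In (4), every edge leaving $\{v:p\nmid\beta_v\}$ has a unit coefficient. So the event requires

$$|I|\ge t/27. \tag{5}$$

It also requires every dial in $I$ to be assigned to an edge. At most half of the dials are used, so this has probability at most $2^{-|I|}$.

Fix such an assignment, and let $F$ be the set of edges assigned to $I$. If deleting $F$ disconnects the graph, each component has at least three outgoing edges, so there are at most $2|F|/3$ components. Restore as few edges as will reconnect the graph. This leaves a set $F'\subseteq F$, with $|F'|\ge|I|/3$, whose deletion keeps the graph connected.

Now fix $c_e$ for $e\notin F'$. The equation $\psi=\beta\cdot\phi$ determines $\beta_v-\beta_w$ on these edges, and hence on all edges. For each $e\in F'$ the coefficient of $\lambda_e$ in $\psi$ is a unit, so at most one value of $c_e$ will do. There are at least $q/2$ units. The probability is therefore at most

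$$2^{-|I|}(2/q)^{|I|/3}\le q^{-t/81}.$$

A network with $N$ nodes thus distinguishes the random pair $x_0,x_{b^*}$ with probability at most $Nq^{-t/81}$. If it separates LIN, then $N\ge q^{t/81}$. ∎

The random pair does not depend on the network. So if networks with at most $N$ nodes are themselves generated at random, as proposed in [22] for graphs, some fixed inequivalent pair is distinguished with probability at most $Nq^{-t/81}$.

To apply the theorem to an arbitrary group we must find dials in it. The first step below is a theorem of Thompson [23], which Sabatini [21] has used to find large subgroups of class two.

**Lemma 5.2** *A non-trivial $p$-group $P$ of permutations of $\Omega$ has a system of $m$ dials of some order $q=p^a$, where*

$$m\log q\ \ge\ \frac{\log|P|}{\min\{\log|\Omega|,\ 4(1+\log\log|P|)^2\}}.$$

**Proof:** In the proof of Proposition 4.1, some factor $K_j/K_{j+1}$ has order $p^m\ge|P|^{1/\log|\Omega|}$. Choose $m$ cells of $\mathcal Q_j$ whose parts it rotates independently. They form a system of dials of order $p$, which gives the first bound.

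For the second put $\ell=1+\log\log|P|$. A $p$-group of derived length $j$ has class at least $2^{j-1}$, so $P$ has derived length at most $\ell$. Choose $K\le P$ with $|K:K'|$ as large as possible, and subject to this with $|K|$ least. Then $|K|\ge|P|^{1/\ell}$.

We recall why $K$ has class at most two. Otherwise, factor out a normal subgroup of $K$ of index $p$ in $[K',K]$. The quotient $Q$ has $|[Q',Q]|=p$, and each of its proper subgroups has a smaller abelianisation than $Q$. Put $C=C_Q(Q')\ne Q$ and $Z=Z(Q)\cap Q'$. Commutation is a non-degenerate pairing $Q/C\times Q'/Z\to[Q',Q]$, so $|Q:C|=|Q':Z|$. The three subgroups lemma gives $C'\le Z$. Hence $|C:C'|\ge|Q:Q'|$, a contradiction.

Let $K_1$ be the subgroup of $K$ stabilising every orbit of $K'$. As $K'$ is central in $K$, an element of $K_1$ acts on each such orbit as some element of $K'$ does. So both $K_1$ and $K/K_1$ are abelian, and one of them has order at least $|K|^{1/2}$. In either case a subgroup $H\le P$ preserves a partition of $\Omega$ and induces on its cells an abelian group $A$ with $|A|\ge|P|^{1/(2\ell)}$.

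Write $A=\prod_{j\le s}\mathbb Z_{q_j}$ with $q_1\ge\dots\ge q_s>1$. Since $\sum_{j\le s}1/j\le\ell$, some $m$ has $m\log q_m\ge(\log|A|)/\ell$. Put $q=q_m$, and shrink $H$ so that it induces $A\cong\mathbb Z_q^m$.

The homomorphisms $A\to\mathbb Z_q$ which vanish on the stabiliser of some cell have trivial common kernel. They therefore generate $\mathrm{Hom}(A,\mathbb Z_q)$, and so include a basis $\lambda_1,\dots,\lambda_m$. Each $\lambda_i$ defines a map $\pi_i$ of the required kind on the union $D_i$ of an orbit of cells. The sets $D_i$ are equal or disjoint.

Wherever exactly $k$ of the $D_i$ coincide, discard $\lfloor k/2\rfloor$ of them, and restrict $H$ to the kernels of the discarded $\lambda_i$. The level sets of the discarded maps $\pi_i$ divide the common set into $q^{\lfloor k/2\rfloor}\ge\lceil k/2\rceil$ non-empty stable pieces. Give a different piece to each retained dial. The retained $\lambda_i$ are still jointly surjective, so we have a system of at least $m/2$ dials. Finally $(m/2)\log q\ge(\log|P|)/(4\ell^2)$. ∎

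**Theorem 5.2** *For every non-trivial permutation group on $\Omega$, a Symmetry Network on $\Omega^3$ that separates LIN has at least $\sigma^{c/\Lambda}$ nodes, where*

$$\Lambda=\min\{\log|\Omega|,\ (1+\log\log\sigma)^2\}.$$

**Proof:** Apply Lemma 5.2 to a largest Sylow subgroup, and then Theorem 5.1. ∎

## 6 The Group Invariance Theorem

We can now prove the main result. The actions in it need not be faithful.

**Theorem 6.1** *For a class $\mathcal C$ of finite groups closed under subgroups, the following are equivalent.*

*(i) The groups in $\mathcal C$ have bounded rank.*

*(ii) There is an $e$ such that, for every action of a group in $\mathcal C$, every invariant Boolean function computed by a threshold network with $s$ nodes is computed by a threshold Symmetry Network with at most $s^e$ nodes.*

*(iii) There is an $e$ such that every action of a group in $\mathcal C$ on $n$ input lines has a complete Symmetry Network, with any activation functions, of at most $n^e$ nodes.*

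*For the class of all groups of rank at most $r\ge1$, the best exponent in each of (ii) and (iii) is $\Theta(r)$.*

**Proof:** Suppose that the rank is at most $r$. The permutation group induced on the input lines also has rank at most $r$. Theorem 3.1, Corollary 3.1 and Proposition 4.1 then give (ii) and (iii) with $e=O(r)$.

Conversely, suppose that (ii) or (iii) holds and that some member of $\mathcal C$ has a section $\mathbb Z_p^m$. By closure under subgroups, some member maps onto $\mathbb Z_p^m$. Let it act on a set $\Omega$ of $mp$ points by rotating $m$ cycles independently. These cycles form a system of $m$ dials.

Either hypothesis gives a Symmetry Network with $(mp)^{O(e)}$ nodes that separates LIN. By Theorem 5.1,

$$e=\Omega\!\left(\frac{m\log p}{\log(mp)}\right)=\Omega\!\left(\frac m{1+\log m}\right).$$

So $m$ is bounded. For the last assertion take the group $\mathbb Z_p^r$ with $p\ge r$, for which the first estimate gives $e=\Omega(r)$. ∎

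Example 4.2 shows that a particular action may have polynomial cost although the rank is large. For a single group with a faithful action of degree $n$, the relevant condition is $\iota\sigma=n^{O(1)}$. When $n$ is the least such degree, Theorem 3.1 shows that this condition gives polynomial cost for every faithful action. To prove a near converse we need a fact about simple groups.

**Lemma 6.1** *Every simple group $T$ of Lie type in odd characteristic has a subgroup $K$ and a surjective homomorphism $\lambda:K\to\mathbb Z_2$ with the following property. Any complex representation of $T$ containing a non-zero vector on which $K$ acts by $(-1)^\lambda$ has dimension at least $|T|^c$.*

**Proof:** If the Lie rank $l$ is at most 20, take $K$ of order 2 and use (S2). Otherwise $T$ is classical, and a Levi subgroup contains a central quotient of $G=SL_{2k+1}(q)$ for some $k\ge l/8$.

For a $k$-dimensional subspace $U$, let $\chi_U(g)$ be the quadratic character of $\det(g|_U)$, defined on the stabiliser of $U$ in $G$. It is trivial on the centre of $G$, which has odd order. Let $K$ be the image of this stabiliser in $T$, and let $(-1)^\lambda=\chi_U$.

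For another $k$-dimensional subspace $U'$, choose a basis adapted to both. It has a vector in $U\setminus U'$ and a vector outside $U+U'$. Scale the first by a non-square and the second by its inverse. This gives an element of $G$ on which $\chi_U$ and $\chi_{U'}$ differ.

By Mackey's criterion, $\chi_U$ induces an irreducible representation of $G$. Its dimension is the number of $k$-dimensional subspaces, which is at least $q^{k(k+1)}\ge|T|^c$. By Frobenius reciprocity it occurs in the given representation. ∎

**Theorem 6.2** *Let $\Gamma$ have a faithful action of degree $n\ge4$. Suppose that for every faithful action of $\Gamma$ on a set $\Omega$, some Symmetry Network with at most $|\Omega|^e$ nodes separates LIN. Then*

$$\iota\sigma\le n^{O((\log\log n)^3)},$$

*where the implied constant depends only on $e$.*

**Proof:** We may assume that $\Gamma$ is non-trivial. Put $\ell=\log\log n$, and let implied constants depend on $e$. Theorem 5.2 gives $\log\sigma=O(\ell^2\log n)$, and hence $\log\log\sigma=O(\ell)$.

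We bound $\iota$ by (3), keeping the notation used there. Let $J$ index the $T_i$ which are of Lie type in odd characteristic. A group of Lie type in characteristic $p$ has order at most the cube of the order of its Sylow $p$-subgroup. An alternating group of degree $m$ has order at most $m^m$ and a Sylow 2-subgroup of order $2^{\Omega(m)}$. Since also $k\le\log\sigma$, we obtain

$$k!\prod_{i\notin J}|T_i|^2\le\sigma^{O(\ell)}=n^{O(\ell^3)}.$$

Let $\Omega$ be the disjoint union of the original $n$ points and the sets $T_i\times T_i$, $i\in J$, with $\Gamma$ acting on the latter by conjugation. This action is faithful. As $|T_i|\le\sigma^3$, we have $\log|\Omega|=O(\ell^2\log n)$. Take a network with $N\le|\Omega|^e$ nodes that separates LIN.

Divide $J$ into $O(\ell)$ classes according to $\lfloor\log\log|T_i|\rfloor$. Consider a class with $m$ members, all satisfying $y\le\log|T_i|<2y$. It is enough to show that $my=O(\log|\Omega|)$. This is clear if $m\le m_0$, so assume $m>m_0$.

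For each member of the class take $K_i$ and $\lambda_i$ from Lemma 6.1. Let $K$ be the preimage of $\prod K_i$ in $\Gamma$. By (S1), $K_i$ has a regular orbit on $T_i\times T_i$, and the other factors act trivially there. These orbits form a system of $m$ dials of order 2.

By the proof of Theorem 5.1, and (5) in particular, some $\psi=\sum_{i\in I}\lambda_i$ with $|I|=\Omega(m)$ is visible, say at node $v$. In the permutation representation on the nodes, the vector

$$\sum_{\gamma\in K}(-1)^{\psi(\gamma)}\,\gamma v$$

is non-zero, and $K$ acts on it by $(-1)^\psi$. It lies in the subspace fixed by $R$, which is a representation of the product of the $T_i$ in the class.

Some irreducible constituent $\bigotimes_iV_i$ of this subspace contains a vector of the same kind. For $i\in I$, Lemma 6.1 applies to $V_i$ and gives $\dim V_i\ge2^{cy}$. Hence $N\ge2^{cy|I|}$, and $my=O(\log|\Omega|)$ as required. ∎

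## 7 Conclusions

For subgroup closed classes of groups, the second half of the Group Invariance Theorem extends to multi-layer threshold networks at polynomial cost exactly when the rank is bounded. The same boundary governs perfect discriminability. The order of the group does not by itself determine the size required. Cyclic groups of superpolynomial order have polynomial size complete networks. A non-trivial $p$-group $P$ acting on ternary relations needs at least $|P|^{c/(1+\log\log|P|)^2}$ nodes, which is not far from the $|P|$ hidden nodes used in [22, Example 6.1].

The result also marks a limit for symmetric circuit lower bounds. Every subgroup closed class of unbounded rank yields a superpolynomial bound for a polynomial time function. For a class of bounded rank, any such bound for an invariant function would also hold for unrestricted threshold networks.

Three questions are left open. Our construction increases the depth, and we do not know whether bounded depth can be preserved. For individual groups the range between $\iota\sigma=n^{O(1)}$ and $\iota\sigma=n^{O((\log\log n)^3)}$ is undecided. Finally, the lower bounds use ternary relations. They cannot hold for every action, since the symmetric group in its natural action has a very small complete network. A description of the cost for each individual action remains to be found.
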